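# THE PRICE OF A SHARED SUPPORT IN SPARSE PRINCIPAL SUBSPACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse principal subspace makes $k$ components share one set of $s$ features, although each of the $k$ eigenvalues may be largest on a different set. We ask what fraction of these individual optima a single set can always deliver to all of them. For all $k\le s$ the answer is $\Theta(1/\Gamma)$, where $\Gamma=ks/(s-k+1)$. The fraction is therefore of order $1/k^2$ when $s=k$ and of order $1/k$ once $s\ge 2k$. Every support that maximizes the product of the $k$ leading eigenvalues attains this order. We also give a polynomial-time algorithm that delivers a fraction $\Omega(1/(\Gamma+\sqrt s))$, which is optimal whenever $s\le k^2$. For $s\ge 2k$ the same method approximates the recently proposed worst-case retention criterion within a factor $O(\sqrt s)$, for any normalizers. This matches the ratio known for a single component and has no dependence on $k$, whereas rank-revealing factorizations give $O(ks)$.

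## 1 INTRODUCTION

Row-sparse principal component analysis selects $s$ of $d$ features and computes $k$ components from them [14]. The features are usually chosen to maximize the sum of the $k$ leading eigenvalues of the selected submatrix $\Sigma_S$. A recent paper [2] shows that this can leave one component with no variance, and proposes to maximize the worst retention ratio

$$R_\mu(S)=\min_{j\in[k]}\frac{\lambda_j(\Sigma_S)}{\mu_j},\qquad |S|\le s. \tag{1}$$

Its algorithm, TRIM, uses the normalizers $\mu_j=\lambda_j(\Sigma)$. It ascends monotonically but has no proven approximation ratio. Its sample complexity bound uses different normalizers, the *sparse eigenvalues*

$$\kappa_j=\max_{|T|\le s}\lambda_j(\Sigma_T). \tag{2}$$

In [2] the numbers $\kappa_j$ serve to control a sampling error, but they also change what the criterion measures. The cost of sparsity is already included in $\kappa_j$, and each ratio in $R_\kappa$ can be made equal to one by some support. Any remaining loss comes from having to use the *same* support for all $k$ eigenvalues. How large can that loss be?

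Existing tools give partial answers. A maximum-volume set of $k$ features has $R_\kappa\ge 1/(1+ks)$ [8]. Subset selection [3, 10], applied to the union of the $k$ optimal supports, gives $(\sqrt s-\sqrt{k-1})^2/(ks)$. We will see that these have the right order at $s=k$ and at $s\ge2k$ respectively, and that both miss by a factor $\sqrt k$ at $s\approx k+\sqrt k$. The second bound also needs the optimal supports, which are NP-hard to find.

Less is known about efficient algorithms. For $k=1$, problem (1) can be approximated within $\sqrt s$ [5]. For general $k$, the best dimension-free ratio we know of is the $O(ks)$ implied by [8].

### CONTRIBUTIONS

- **The price of sharing at every budget.** We determine the loss up to an absolute constant for all $k\le s$. One objective, which does not refer to the $\kappa_j$, attains the optimal order (Theorems 1 and 2).
- **The optimal guarantee in polynomial time.** For $s\le k^2$, a support with the optimal guarantee, up to a constant, can be found without computing any $\kappa_j$ (Theorem 6).
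- **An approximation ratio independent of $k$.** For $s\ge2k$ and any normalizers, we approximate (1) within $O(\sqrt s)$ (Theorem 7).

**Notation.** Eigenvalues are listed in decreasing order, and $\preceq$ is the Loewner order. A *support* is a subset of $[d]$ with at most $s$ elements, and $\mathbf 1_S$ is its indicator vector. We abbreviate $\lambda_j(S)=\lambda_j(\Sigma_S)$, which is zero if $j>|S|$. The orthogonal projector onto a subspace $U$ is $\Pi_U$. Running times count real arithmetic operations and eigendecompositions.

## 2 PROBLEM FORMULATION

**The setting.** We assume no eigengap and no sparsity of the eigenvectors. The matrix may be a sample or a population covariance.

**Setting 1.** Let $1\le k\le s\le d$, and let $\Sigma$ be a positive semidefinite $d\times d$ matrix of rank at least $k$. Write it as the Gram matrix of $x_1,\dots,x_d\in\mathbb R^n$, and put

$$A(w)=\sum_i w_ix_ix_i^\top,\qquad A_S=A(\mathbf 1_S),\qquad \Gamma=\frac{ks}{s-k+1}.$$

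Then $\lambda_j(S)=\lambda_j(A_S)$ for $j\in[k]$, and $\Gamma\ge k$. The share that can always be guaranteed is

$$\rho(k,s)=\inf_{d,\Sigma}\ \max_{|S|\le s}R_\kappa(S).$$

**The product of the eigenvalues protects each of them.** For any $S\subseteq[d]$ let $D(S)=\prod_{j\le k}\lambda_j(S)$.

**Theorem 1 (A guaranteed share).** *Let $S$ maximize $D$ among supports. For every support $T$ and every nonempty $J\subseteq[k]$,*

$$\Big(\prod_{j\in J}\lambda_j(S)\Big)^{1/|J|}\ \ge\ \frac{|J|}{e\Gamma}\Big(\prod_{j\in J}\lambda_j(T)\Big)^{1/|J|}. \tag{3}$$

*In particular, $\lambda_j(S)\ge\kappa_j/(e\Gamma)$ for every $j\in[k]$ (proved in Appendix C.1).*

The proof adds a random fraction $|J|/\Gamma$ of $T$ to $S$ and then deletes features to restore the budget. If (3) failed, the addition would gain more than the deletion loses.

No other power mean of the eigenvalues has this property. Take $k=2$ and two uncorrelated groups of $s$ identical features, with variances $1$ and $\xi$. Fix the exponent of the mean and let $\xi$ be small. A positive exponent selects only the first group, so $R_\kappa=0$. A negative exponent selects a single feature from that group, so $R_\kappa=1/s$. The product guarantees $1/(4e)$.

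**No selection rule guarantees a share of larger order.**

**Theorem 2 (The price of a shared support).** *For all $1\le k\le s$,*

$$\frac1e\cdot\frac{s-k+1}{ks}\ \le\ \rho(k,s)\ \le\ 16\cdot\frac{s-k+1}{ks}.$$

*The upper bound already holds for matrices of rank $k$ (proved in Appendix C.2).*

For large budgets the loss comes from dividing the features among $k$ components, and $k\rho(k,s)\to1$ as $s/k\to\infty$ (Remark 8). For small budgets there is a second effect. Our examples contain $s-k+1$ groups of linearly dependent features. A support of full rank must omit one type of feature from some group, and every such omission is very costly to some eigenvalue.

## 3 RAISING THE SPECTRUM ONE LEVEL AT A TIME

Maximizing $D$ exactly includes ordinary sparse PCA. We therefore compute only a local maximizer, and then raise the eigenvalues that it leaves too small. This is done in the set of *fractional supports*

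$$\mathcal F=\Big\{w\in[0,1]^d:\ \sum_iw_i\le s\Big\},$$

and the result is rounded once at the end.

### 3.1 A LOCAL MAXIMIZER BOUNDS THE VARIANCE AT EVERY LEVEL

Choose $k$ features greedily, each time taking the vector $x_i$ farthest from the span of those already chosen. Pad this set to size $s$. Then exchange one feature at a time for as long as some exchange multiplies $D$ by more than $1+k/s$.

Call the result $S_0$, and let $(\nu_j,v_j)_{j\le k}$ be the leading eigenpairs of $A_0=A_{S_0}$. For integers $a\ge1$ define the *level* $\tau_a$ and the number $h_a$ of eigenvalues that reach it,

$$\tau_a=2^a\nu_k,\qquad h_a=\#\{j\in[k]:\nu_j\ge\tau_a\}.$$

Let $Q_a$ project onto the orthogonal complement of $v_1,\dots,v_{h_a}$, and put $t_a(T)=\operatorname{tr}(Q_aA_T)/\tau_a$.

**Lemma 3 (Residual variance).** *The search makes at most $2s\ln s$ exchanges. For every support $T$, every $j\in[k]$ and every $a\ge1$,*

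$$\lambda_j(T)\le(7\Gamma+s)\nu_j,\qquad t_a(T)\le7\Gamma+2^{-a}s,\qquad \sum_{a\ge1}t_a(T)\le11\Gamma+s \tag{4}$$

*(proved in Appendix C.3).*

The last bound covers all levels together, which is why the number of levels will not enter the approximation ratio.

### 3.2 THE COST OF A LEVEL IS PROPORTIONAL TO ITS RESIDUAL VARIANCE

The main step is a procedure LIFT, given in Appendix B. It tries to bring $j$ eigenvalues up to level $\tau_a$ using a fraction $\varepsilon$ of the budget.

**Lemma 4 (Lifting one level).** *Let $h_a<j\le k$ and $0<\varepsilon\le1$. In polynomial time, $\mathrm{LIFT}(a,j,\varepsilon)$ either fails or returns $w\in\varepsilon\mathcal F$ with*

$$\lambda_j\big(2A_0+A(w)\big)\ge\tau_a/2.$$

*It does not fail if some support $T$ and some $L>0$ satisfy*

$$\lambda_j(T)\ge L\tau_a,\qquad \varepsilon L^2\ge18\,t_a(T) \tag{5}$$

*(proved in Appendix C.4).*

The procedure repeatedly replaces its weakest direction by the residual of a single feature and reoptimizes the weights. Suppose its current directions nearly miss $m$ dimensions that $T$ serves well. Moving a fraction $\eta$ of the weight to $T$ then costs only $O(\eta m)$ in a suitable potential, because $T$ replenishes the other directions. Meanwhile some feature has a squared overlap with the missed dimensions that is proportional to $m$. With $\eta$ of order $1/m$, the gain is a constant whatever $m$ is.

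### 3.3 THE ALGORITHM

We add the weights found at the different levels and round them by the barrier method of [4].

**Lemma 5 (Rounding).** *Let $s>k$ and $\sigma=\frac12(1-\sqrt{k/s})^2$. Given $w\in\mathcal F$ with $\lambda_k(A(w))>0$, one can find in polynomial time a support $S$ with $\lambda_j(S)\ge\sigma\lambda_j(A(w))$ for all $j\in[k]$ (proved in Appendix C.5).*

For $s\ge2k$ we have $\sigma\ge1/24$. Giving level $a$ the fraction $2^{-a}$ of the budget yields an efficient version of Theorem 1.

**Theorem 6 (All sparse eigenvalues at once).** *For all $k\le s$, a deterministic polynomial-time algorithm finds a support $S$ with*

$$\lambda_j(S)\ \ge\ \frac{\kappa_j}{288\,(14\Gamma+6\sqrt s)}\qquad\text{for every }j\in[k]$$

*(proved in Appendix C.6).*

If $s\le k^2$ then $\sqrt s\le\Gamma$. By Theorem 2, even exhaustive search then improves this guarantee by at most a constant factor.

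The factor $\Gamma$ is unavoidable when we compete with $k$ different supports. Against a single support we can do better, by giving each level the smallest budget with which LIFT succeeds.

**Theorem 7 (Approximating the worst retention ratio).** *For $s>k$ and any $\mu_1,\dots,\mu_k>0$, a deterministic polynomial-time algorithm finds a support $S$ with*

$$R_\mu(S)\ \ge\ \frac{\sigma}{144\sqrt{11\Gamma+s}}\ \max_{|T|\le s}R_\mu(T).$$

*For fixed $\delta>0$ and $s\ge(1+\delta)k$, the approximation ratio is $O(\sqrt s)$ (proved in Appendix C.6).*

With $\mu_j=\lambda_j(\Sigma)$, this is the problem addressed by TRIM [2].

## 4 LIMITATIONS

For $s\gg k^2$ our efficient guarantee is weaker than Theorem 1. Some gap is expected, since for $k=1$ no constant ratio is achievable under the Small-Set Expansion Hypothesis [5]. We do not prove that $\sqrt s$ is optimal. Theorem 7 deteriorates as $s/k\to1$, where Theorem 6 still gives the ratio $O(\Gamma)$ for any normalizers. The constants are not optimized, and we report no experiments.

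## 5 CONCLUSION

Sharing a support can cost a sparse eigenvalue a factor of order $ks/(s-k+1)$. Maximizing the product of the eigenvalues never costs more than this order, and for $s\le k^2$ the same guarantee is available in polynomial time. Once $s\ge2k$, the worst-case criterion for $k$ components admits the $O(\sqrt s)$ ratio known for one component.

## REFERENCES

[1] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. arXiv:1711.05174, 2017.

[2] Anonymous. Worst-case sparse principal subspace estimation. Under review at ICLR 2027.

[3] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4), 2013.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

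[5] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.

[6] B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. In *ACM Conference on Economics and Computation*, 2018.

[7] A. Fries, M. Reichstein, D. Blei, and J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

[8] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4), 1996.

[9] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. In *Symposium on Discrete Algorithms*, 2020.

[10] I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.

[11] Y. Li and W. Xie. Beyond symmetry: Best submatrix selection for the sparse truncated SVD. arXiv:2105.03179, 2021.

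[12] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *Conference on Learning Theory*, 2019.

[13] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *Advances in Neural Information Processing Systems*, 2019.

[14] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6), 2013.

# SUPPLEMENTARY MATERIAL

## A RELATED WORK

**Approximation of sparse PCA.** The ratio $\sqrt s$ for one component is obtained in [5] by trying each feature as a starting direction. LIFT takes its candidate directions from that idea. For the trace criterion, [11] gives the polynomial-time ratios $\sqrt{ks}$ and $s/k$. Those guarantees concern a sum and do not bound the smaller eigenvalues.

**Subset selection and experimental design.** If $\Sigma$ has rank exactly $k$, maximizing $D$ is D-optimal design, and the exchange analysis of [12] yields a share of order $1/\Gamma$. Lemma 3 extends this kind of analysis, also used in [8], to arbitrary rank. The Cauchy–Binet averaging in Step 1 of Appendix C.1 is standard in volume sampling [3]. Spectral spanners [9] give related domination guarantees, but allow the selected vectors to be reweighted.

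In rank $k$ and with equal normalizers, (1) is E-optimal design, which can be approximated by rounding a convex relaxation [1]. In higher rank, or with unequal normalizers, the fractional problem is no longer convex. Lemma 4 addresses that difficulty. Lemma 5 is a weighted form of the single-barrier argument of [4, 10], and we claim no novelty for its method.

**Fairness.** The objective $D$ is the Nash welfare of the $k$ eigenvalues, and (3) resembles the approximate core guarantees for public goods in [6]. Fair and worst-case PCA [7, 13] balance several populations through the choice of a subspace. Here there is one population, and its ordered eigenvalues compete for features.

## B THE LIFT PROCEDURE IN PSEUDOCODE

Fix $(a,j,\varepsilon)$ and drop the subscript $a$. Let $r=j-h$, and let $\mathcal H$ be the range of $Q$. Split each feature into the rescaled parts

$$p_i=\big(\langle v_l,x_i\rangle/\sqrt{\nu_l}\big)_{l\le h}\in\mathbb R^h,\qquad q_i=Qx_i/\sqrt\tau\in\mathcal H.$$

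For $w\ge0$ define a positive semidefinite operator $C(w)$ on $\mathcal H$ by

$$z^\top C(w)z=\min_{b\in\mathbb R^h}\Big\{\|b\|^2+\sum_iw_i(p_i^\top b+q_i^\top z)^2\Big\}. \tag{S1}$$

This is a Schur complement. The right side is a minimum of affine functions of $w$, so $C$ is concave in the Loewner order.

For a symmetric matrix $M$ let

$$f(M)=\sum_l(1-\lambda_l(M))_+=\min\{\operatorname{tr}E:\ E\succeq0,\ M+E\succeq I\}.$$

The second expression shows that $f$ is convex and nonincreasing, and that $f(M-gg^\top)\le f(M)+\|g\|^2$. Our potential is

$$\Psi(w)=\sum_{l\le r}\big(1-\lambda_l(C(w))\big)_+\in[0,r].$$

By interlacing, $\Psi(w)\le f(V^\top C(w)V)$ whenever $V$ has $r$ orthonormal columns in $\mathcal H$.

**Algorithm 1** $\mathrm{LIFT}(a,j,\varepsilon)$

1. Set $w=0$.
2. If $\lambda_r(C(w))\ge1/2$, return $w$.
3. Let the columns of $W$ be the $r-1$ leading eigenvectors of $C(w)$, and put $Y=I-WW^\top$.
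4. For each $i$ with $Yq_i\ne0$, put $z_i=Yq_i/\|Yq_i\|$ and $V_i=[W,z_i]$. Minimize $f(V_i^\top C(w')V_i)$ over $w'\in\varepsilon\mathcal F$, to additive accuracy $1/8$.
5. If one of the resulting $w'$ has $\Psi(w')\le\Psi(w)-1/8$, set $w=w'$ and go to line 2. Otherwise fail.

There are at most $8r$ updates. By (S1), the constraint $V_i^\top C(w')V_i+E\succeq I$ is equivalent to

$$\begin{pmatrix}I_h&0\\0&E-I_r\end{pmatrix}+\sum_lw'_l\begin{pmatrix}p_l\\V_i^\top q_l\end{pmatrix}\begin{pmatrix}p_l\\V_i^\top q_l\end{pmatrix}^{\!\top}\succeq0.$$

Line 4 is therefore a semidefinite program. Its coefficients are polynomially bounded, by (S6) below with $T$ a singleton. One may restrict it to $E\preceq3I$, and $E=2I$ is strictly feasible for every $w'$. Standard methods solve it to the required accuracy in polynomial time.

## C PROOFS

We use Cauchy interlacing, the Courant–Fischer theorem and the monotonicity of eigenvalues in the Loewner order.

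### C.1 PROOF OF THEOREM 1

Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, and let $X_I$ have the columns $x_i$, $i\in I$. The Cauchy–Binet formula gives

$$\det(V^\top A(w)V)=\sum_{|I|=k}\Big(\prod_{i\in I}w_i\Big)\det(V^\top X_I)^2. \tag{S2}$$

For every $Z\subseteq[d]$ we have $D(Z)\ge\det(V^\top A_ZV)$, with equality when $V$ consists of leading eigenvectors of $A_Z$.

**Step 1, deleting features.** Let $|Z|=s+N$ with $N\ge0$, and take $V$ attaining $D(Z)$. A uniformly random $s$-subset of $Z$ contains a given $k$-subset with probability $\binom sk/\binom{s+N}k$. Also

$$\frac{\binom{s+N}k}{\binom sk}=\prod_{l=1}^N\Big(1+\frac k{s+l-k}\Big)\le(1+\Gamma/s)^N.$$

Averaging (S2) shows that some $S'\subseteq Z$ with $|S'|=s$ satisfies

$$D(Z)\le(1+\Gamma/s)^ND(S'). \tag{S3}$$

**Step 2, adding features.** Put $p=|J|/\Gamma\le1$, and let $T'$ contain each element of $T\setminus S$ independently with probability $p$. Let $M=A_S+pA_{T\setminus S}$, with leading eigenvectors $V$. The right side of (S2) is affine in each weight. Hence, by (S3) and the maximality of $S$,

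$$\prod_{j\le k}\lambda_j(M)=\mathbb E\det(V^\top A_{S\cup T'}V)\le D(S)\,\mathbb E(1+\Gamma/s)^{|T'|}\le D(S)(1+p\Gamma/s)^s\le e^{|J|}D(S).$$

Since $M\succeq A_S$ and $M\succeq pA_T$, the left side is at least

$$\prod_{j\in J}p\lambda_j(T)\prod_{j\in[k]\setminus J}\lambda_j(S).$$

The rank assumption gives $D(S)>0$, so we may cancel the factors outside $J$. This proves (3). ∎

### C.2 PROOF OF THEOREM 2

The lower bound follows from Theorem 1. We construct examples for the upper bound.

**Step 1, separating the scales.** Given $u_1,\dots,u_d\in\mathbb R^k$, let $x_i=\operatorname{diag}(\xi,\xi^2,\dots,\xi^k)u_i$ with $\xi\downarrow0$. For a support $S$ put $G=\sum_{i\in S}u_iu_i^\top$, with leading $j\times j$ block $G_{[j]}$.

The product $\lambda_1(S)\cdots\lambda_j(S)$ is the operator norm of the matrix of $j\times j$ minors of $A_S$. The leading minor is $\xi^{j(j+1)}\det G_{[j]}$, and every other minor carries a higher power of $\xi$. So whenever $G_{[j]}$ is nonsingular,

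$$\xi^{-2j}\lambda_j(S)\to\pi_j(S):=\frac{\det G_{[j]}}{\det G_{[j-1]}}=\min\{z^\top G_{[j]}z:\ z\in\mathbb R^j,\ z_j=1\}. \tag{S4}$$

**Step 2, the features.** Take integers $b,m\ge1$ with $K=b(2m-1)\le k$. Choose a basis $y_1,\dots,y_{2m-1}$ of the zero-sum vectors in $\mathbb R^{2m}$ as follows. The first $m-1$ vectors span the zero-sum vectors that are constant on each pair $\{2l-1,2l\}$. The remaining ones are $y_{m-1+l}=\mathbf e_{2l-1}-\mathbf e_{2l}$ for $l\in[m]$.

Call the $2m$ rows of $[y_1,\dots,y_{2m-1}]$ *types*. Their only linear dependence is that they sum to zero, so any $2m-1$ types are independent.

Divide the first $K$ coordinates of $\mathbb R^k$ into $b$ consecutive blocks of size $2m-1$. The vectors $u_i$ consist of $s$ copies of every type in every block, and one copy of each of $\mathbf e_{K+1},\dots,\mathbf e_k$.

Let $j$ be the coordinate corresponding to $y_{m-1+l}$ in some block, and suppose that $S$ has $n_c$ features of type $c$ in that block. Since $G$ is block diagonal, (S4) becomes

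$$\pi_j(S)=\min\Big\{\sum_cn_c\,y(c)^2:\ y\in y_{m-1+l}+\operatorname{span}(y_1,\dots,y_{m-2+l})\Big\}. \tag{S5}$$

**Step 3, each such $\kappa_j$ is large.** Form $T$ from $2m-1$ distinct types in every other block, and from the $2m-2$ types outside the pair $\{2l-1,2l\}$ in this block. Divide the remaining $s-K+1$ features as evenly as possible between the two types of the pair. Then $G_{[K]}$ is nonsingular.

Every $y$ in (S5) has $y(2l-1)-y(2l)=2$, and so $y(2l-1)^2+y(2l)^2\ge2$. Therefore

$$\pi_j(T)\ge2\lfloor(s-K+1)/2\rfloor\ge s-K.$$

If $m=1$, then $y=(1,-1)$ and $\pi_j(T)=s-K+1$.

**Step 4, every support loses somewhere.** Put $g=s-k+1$. If $G$ is singular then $R_\kappa(S)=0$, so assume that it is nonsingular.

Suppose first that $g\le k/2$. Take $b=g$, and let $m$ be the largest integer with $g(2m-1)\le k/2$. Then $s-K\ge s/2$ and $2m+1>k/(2g)$.

The support $S$ contains all of the last $k-K$ features and at least $2m-1$ types in each block. These account for $k$ features and leave at most $g-1$ others. Hence some block has exactly $2m-1$ features, all of distinct types. Let its missing type lie in the pair $\{2l-1,2l\}$.

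The vector $\frac1m\mathbf 1-\mathbf e_{2l-1}-\mathbf e_{2l}$ has zero sum and is constant on pairs. Adding it to $y_{m-1+l}$, or subtracting it, shows that both

$$\tfrac1m\mathbf 1-2\mathbf e_{2l}\qquad\text{and}\qquad 2\mathbf e_{2l-1}-\tfrac1m\mathbf 1$$

are admissible in (S5). One of them has absolute value $1/m$ on every type that is present. Thus

$$\pi_j(S)\le\frac{2m-1}{m^2}\le\frac4{2m+1}<\frac{8g}k,\qquad \frac{\pi_j(S)}{\pi_j(T)}\le\frac{16g}{ks}=\frac{16}\Gamma.$$

Suppose next that $g>k/2$, so that $s<3g$. Take $b=k$ and $m=1$. Some block $j$ contains at most $s/k$ features of $S$, and

$$\frac{\pi_j(S)}{\pi_j(T)}\le\frac s{kg}=\frac{(s/g)^2}\Gamma\le\frac9\Gamma.$$

There are finitely many supports, so letting $\xi\downarrow0$ proves the upper bound in both cases. ∎

### C.3 PROOF OF LEMMA 3

**Step 1, the number of exchanges.** Let $\delta_j>0$ be the squared distance attained at greedy step $j$. Every feature has squared distance at most $\delta_j$ from the span of the first $j-1$ choices. Hence $\lambda_j(T)\le s\delta_j$ for every support $T$.

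The initial set has $D\ge\prod_j\delta_j$, so $D$ can grow by a factor of at most $s^k$. The number of exchanges is at most $k\ln s/\ln(1+k/s)\le2s\ln s$.

**Step 2, single features.** Put $\beta=\Gamma/s$, and let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_k$. For $i\notin S_0$, the stopping rule and (S3) give

$$D(S_0\cup\{i\})\le(1+\beta)(1+k/s)D(S_0)\le(1+3\beta)D(S_0),$$

where we used $k/s\le\min(1,\beta)$.

The compression of $A_0+x_ix_i^\top$ to $v_1,\dots,v_k$ has determinant $D(S_0)(1+\sum_j\langle v_j,x_i\rangle^2/\nu_j)$. If $x_i^\perp\ne0$, its compression to $v_1,\dots,v_{k-1},x_i^\perp/\|x_i^\perp\|$ has determinant at least $\nu_1\cdots\nu_{k-1}\|x_i^\perp\|^2$. Both determinants are at most $D(S_0\cup\{i\})$, so

$$\sum_{j\le k}\frac{\langle v_j,x_i\rangle^2}{\nu_j}\le3\beta,\qquad\|x_i^\perp\|^2\le(1+3\beta)\nu_k.$$

Over $i\in S_0$, the first expression sums to $k\le\Gamma$. These features also satisfy $\|x_i^\perp\|^2\le\nu_k$, because $x_ix_i^\top\preceq A_0$. Summing over any support $T$ gives

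$$\sum_{j\le k}\frac{v_j^\top A_Tv_j}{\nu_j}\le4\Gamma,\qquad\sum_{i\in T}\|x_i^\perp\|^2\le(s+3\Gamma)\nu_k. \tag{S6}$$

**Step 3, the three bounds.** The eigenvalue $\lambda_j(T)$ is at most the trace of $A_T$ on the orthogonal complement of $v_1,\dots,v_{j-1}$. By (S6), this trace is at most $4\Gamma\nu_j+(s+3\Gamma)\nu_k$, which gives the first bound. Next,

$$t_a(T)\le\sum_{j\le k:\ \nu_j<\tau_a}\frac{v_j^\top A_Tv_j}{\tau_a}+2^{-a}(s+3\Gamma).$$

The second bound follows from (S6). For the third, sum over $a$ and use $\sum_{a:\tau_a>\nu_j}1/\tau_a\le2/\nu_j$. The total is at most $8\Gamma+s+3\Gamma$. ∎

### C.4 PROOF OF LEMMA 4

We use the notation of Appendix B, where the running time was established. For $b\in\mathbb R^h$ and $z\in\mathcal H$ put

$$y=\sum_{l\le h}b_lv_l/\sqrt{\nu_l}+z/\sqrt\tau.$$

Then

$$\langle x_i,y\rangle=p_i^\top b+q_i^\top z,\qquad y^\top A_0y\ge\|b\|^2,\qquad\tau\|y\|^2\le\|b\|^2+\|z\|^2. \tag{S7}$$

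**Step 1, a returned vector is correct.** Let $z$ lie in the span of the $r$ leading eigenvectors of $C(w)$. By (S1), (S7) and line 2,

$$y^\top(2A_0+A(w))y\ge\|b\|^2+z^\top C(w)z\ge\tfrac\tau2\|y\|^2.$$

These vectors $y$ form a subspace of dimension $h+r=j$, which proves the first claim.

**Step 2, what $T$ provides.** Assume (5), and write $t=t_a(T)=\sum_{i\in T}\|q_i\|^2$ and $\ell=\varepsilon L$. The span of the $j$ leading eigenvectors of $A_T$ meets $\mathcal H$ in dimension at least $r$. Choose an $r$-dimensional subspace $U$ of this intersection, so that $A_T\succeq L\tau\Pi_U$. By (S7),

$$\sum_{i\in T}(p_i^\top b+q_i^\top z)^2=y^\top A_Ty\ge L\|\Pi_Uz\|^2\qquad\text{for all }b,z.$$

Consequently

$$\sum_{i\in T}q_iq_i^\top\succeq L\Pi_U,\qquad C(\varepsilon\mathbf 1_T)\succeq\ell\Pi_U. \tag{S8}$$

In particular $t\ge L$, so (5) gives $\ell\ge18t/L\ge18$.

**Step 3, a good candidate direction.** Consider an iteration with $\lambda_r(C(w))<1/2$. Diagonalize the quadratic form $u\mapsto\|W^\top u\|^2$ on $U$. Let $U_0$ be spanned by its eigenvectors with eigenvalue below $1/\ell$, and let $U_1$ be spanned by the others. Since $W$ has $r-1$ columns, $m=\dim U_0$ is at least one.

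Write $\Pi_0=\Pi_{U_0}$. Then $\Pi_0Y\Pi_0\succeq\frac{17}{18}\Pi_0$, and (S8) gives

$$\sum_{i\in T}\|\Pi_0Yq_i\|^2\ge L\operatorname{tr}\big((\Pi_0Y\Pi_0)^2\big)\ge\tfrac89Lm.$$

On the other hand, $\sum_{i\in T}\|Yq_i\|^2\le t$. So some candidate $z=z_i$ satisfies

$$\ell\,\|\Pi_0z\|^2\ge\frac{8\ell Lm}{9t}\ge16m.$$

Put $u=\Pi_0z/\|\Pi_0z\|$, $\eta=1/(8m)$ and $g=\sqrt{\eta\ell}\,W^\top u$. Then

$$\eta\ell\,\langle u,z\rangle^2\ge2,\qquad\|g\|^2\le\eta. \tag{S9}$$

**Step 4, the other directions are replenished.** Let $U_2=U_1\cap z^\perp$, with projector $\Pi_2$, and put $N=\ell W^\top\Pi_2W$. The dimension of $U_2$ is at least $r-1-m$, and $\ell\,\Pi_2WW^\top\Pi_2\succeq\Pi_2$. The matrix $\ell\,\Pi_2WW^\top\Pi_2$ has the same nonzero eigenvalues as $N$. Hence at most $m$ of the $r-1$ eigenvalues of $N\succeq0$ lie below one, and $f(N)\le m$.

**Step 5, the potential decreases.** Let $w'=(1-\eta)w+\eta\varepsilon\mathbf 1_T$, which lies in $\varepsilon\mathcal F$. Since $\Pi_U\succeq\Pi_2+uu^\top$, concavity and (S8) give

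$$C(w')\succeq(1-\eta)C(w)+\eta\ell\,\Pi_2+\eta\ell\,uu^\top.$$

We compress each term to $V=[W,z]$, writing $M=W^\top C(w)W$.

- The range of $W$ is invariant under $C(w)$, so $V^\top C(w)V\succeq\operatorname{diag}(M,0)$.
- Since $\Pi_2z=0$, we have $\ell V^\top\Pi_2V=\operatorname{diag}(N,0)$.
- The inequality $(\alpha+\gamma)^2\ge\gamma^2/2-\alpha^2$ and (S9) give $\eta\ell\,V^\top uu^\top V\succeq\operatorname{diag}(-gg^\top,1)$.

Adding these,

$$V^\top C(w')V\succeq\operatorname{diag}\big((1-\eta)M+\eta N-gg^\top,\ 1\big).$$

The properties of $f$ now yield

$$f(V^\top C(w')V)\le(1-\eta)f(M)+\eta m+\eta\le f(M)+\tfrac14.$$

Meanwhile $\Psi(w)=f(M)+1-\lambda_r(C(w))>f(M)+\frac12$. One of the programs in line 4 therefore has value below $\Psi(w)-\frac14$. Its approximate solution passes the test in line 5, so LIFT does not fail. ∎

### C.5 PROOF OF LEMMA 5

Let $V$ and the diagonal matrix $\Lambda$ contain the $k$ leading eigenvectors and eigenvalues of $A(w)$. Put $a_i=\Lambda^{-1/2}V^\top x_i$, so that $\sum_iw_ia_ia_i^\top=I_k$. It suffices to find a support with $B:=\sum_{i\in S}a_ia_i^\top\succeq\sigma I$, because then $V^\top A_SV\succeq\sigma\Lambda$.

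Set

$$u=\sqrt{k/s},\qquad\delta=\frac{1-u}{2s},\qquad\phi=\frac u\delta,\qquad c_m=m\delta-\frac k\phi,$$

so that $c_s=\sigma$. For $m=0,\dots,s$ we maintain

$$|S|\le m,\qquad B\succ c_mI,\qquad\operatorname{tr}(B-c_mI)^{-1}\le\phi.$$

The empty set satisfies this at $m=0$.

Given $m<s$, put $P_0=(B-c_mI)^{-1}$ and $P=(B-c_{m+1}I)^{-1}$. The latter exists and is positive definite because $\|P_0\|\le\phi<1/\delta$. If $\operatorname{tr}P\le\phi$, keep $S$ unchanged.

Otherwise let $\Delta=\operatorname{tr}P-\operatorname{tr}P_0=\delta\operatorname{tr}(PP_0)>0$. The matrices $P$ and $P_0$ commute, and Cauchy–Schwarz gives $(\operatorname{tr}PP_0)^2\le\operatorname{tr}(P^2P_0)\operatorname{tr}P_0$. Thus

$$\operatorname{tr}P^2=\operatorname{tr}(PP_0)+\delta\operatorname{tr}(P^2P_0)\ge\frac\Delta\delta+\frac{\Delta^2}{\delta\operatorname{tr}P_0}=\frac{\Delta\operatorname{tr}P}{\delta\operatorname{tr}P_0}\ge\frac{\Delta\operatorname{tr}P}u.$$

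Let $Z=\sum_{i\notin S}w_ia_ia_i^\top$. Since $w_i\le1$, we have $I-B\preceq Z\preceq I$. Also $\operatorname{tr}P\le(\operatorname{tr}P)^2/\phi\le(k/\phi)\operatorname{tr}P^2$. Hence

$$\operatorname{tr}(ZP^2)\ge(1-c_{m+1})\operatorname{tr}P^2-\operatorname{tr}P\ge(1-s\delta)\operatorname{tr}P^2=\tfrac{1+u}2\operatorname{tr}P^2.$$

Combining the last two displays,

$$\sum_{i\notin S}w_i\Big(\frac{a_i^\top P^2a_i}\Delta-a_i^\top Pa_i\Big)\ge\frac{1-u}{2u}\operatorname{tr}P\ge\frac{1-u}{2u}\,\phi=s.$$

The weights sum to at most $s$, so the bracket is at least one for some $i\notin S$. Add that feature. By the Sherman–Morrison formula, the new trace is

$$\operatorname{tr}P-\frac{a_i^\top P^2a_i}{1+a_i^\top Pa_i}\le\operatorname{tr}P-\Delta\le\phi.$$

This maintains the invariant, and $m=s$ gives the claim. ∎

**Remark 8 (The constant for large budgets).** If $0<\gamma\le1/3$ and $s\ge5k/\gamma^2$, the rounding of [1, Section 2] finds a support with $B\succeq(1-3\gamma)I$ in the situation above. Apply it to $w=\frac1k\sum_j\mathbf 1_{T_j}$, where $T_j$ attains $\kappa_j$. This gives $\rho(k,s)\ge(1-3\gamma)/k$. The last case of Appendix C.2 gives $\rho(k,s)\le s/(k(s-k+1))$. Hence $k\rho(k,s)\to1$ as $s/k\to\infty$.

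### C.6 PROOFS OF THEOREMS 6 AND 7

**The common construction.** Both algorithms compute outputs $w^a\in\varepsilon_a\mathcal F$ of LIFT with $\sum_a\varepsilon_a\le1$. They form

$$w=2\cdot\mathbf 1_{S_0}+\sum_aw^a\in3\mathcal F$$

and round $w/3$ by Lemma 5.

Fix $L>0$ and positive targets $m_1,\dots,m_k$. Call $j$ *deficient* if $m_j\ge2L\nu_j$. If $j$ is not deficient, then $\lambda_j(A(w))\ge2\nu_j>m_j/L$.

If $j$ is deficient, let $a(j)\ge1$ be the largest $a$ with $\tau_a\le m_j/L$. Then $\tau_{a(j)}>m_j/(2L)\ge\nu_j$, so $h_{a(j)}<j$. By Courant–Fischer, any support $T$ with $\lambda_j(T)\ge m_j$ satisfies

$$t_{a(j)}(T)\ge\lambda_j(T)/\tau_{a(j)}\ge L. \tag{S10}$$

Suppose that, for each deficient $j$, the vector $w^{a(j)}$ comes from a successful call with index at least $j$. Lemma 4 then gives $\lambda_j(A(w))\ge\tau_{a(j)}/2\ge m_j/(4L)$. After rounding,

$$\lambda_j(S)\ge\frac{\sigma m_j}{12L}\qquad\text{for all }j\in[k]. \tag{S11}$$

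**Theorem 6.** If $s<2k$, then $s\le\Gamma$. We return $S_0$, for which (4) gives $\nu_j\ge\kappa_j/(8\Gamma)$.

Let $s\ge2k$. For each integer $1\le a\le\log_2s$, run $\mathrm{LIFT}(a,j,2^{-a})$ for all $h_a<j\le k$. Let $w^a$ be the output for the largest successful $j$, or zero if there is none.

For the analysis only, take $m_j=\kappa_j$ and $L=14\Gamma+6\sqrt s$. Let $j$ be deficient, let $T$ attain $\kappa_j$, and write $a=a(j)$ and $t=t_a(T)$. By (S10), $t\ge14\Gamma$. The second bound in (4) then gives $t\le t/2+2^{-a}s$, that is, $t\le2^{1-a}s$.

It follows that $2^a\le s$, so the algorithm visits this level. It also follows that

$$2^{-a}L^2\ge36\cdot2^{-a}s\ge18t.$$

Condition (5) holds, and the call with index $j$ succeeds. Now (S11) with $\sigma\ge1/24$ proves the theorem. ∎

**Theorem 7.** Let $T$ maximize $R_\mu$, with value $\mathrm{OPT}$. By (4),

$$0<R_\mu(S_0)\le\mathrm{OPT}\le(7\Gamma+s)R_\mu(S_0).$$

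Try every $\theta=2^cR_\mu(S_0)$ in this range, with $c$ an integer. For each, take $m_j=\theta\mu_j$ and $L=6\sqrt{11\Gamma+s}$.

At most $k$ levels have the form $a(j)$. At each of them, take the largest deficient $j$ with $a(j)=a$, and run $\mathrm{LIFT}(a,j,\varepsilon)$ for all powers of two $\varepsilon\in[1/L,1]$. Keep the output for the smallest successful value $\varepsilon_a$. Discard $\theta$ if some level has no success or if $\sum_a\varepsilon_a>1$. Otherwise round as above. Return the best support found over all $\theta$.

One of the values tried satisfies $\mathrm{OPT}/2<\theta\le\mathrm{OPT}$. For this value, $\lambda_j(T)\ge m_j$ for all $j$. At each level used, (S10) and (4) give

$$L\le t_a(T)\le L^2/36.$$

The interval $[18t_a(T)/L^2,\ 36t_a(T)/L^2]$ therefore contains one of the values of $\varepsilon$ tried, and Lemma 4 guarantees success there. The same support $T$ serves all levels, so the last bound in (4) yields

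$$\sum_a\varepsilon_a\le\frac{36}{L^2}\sum_at_a(T)\le1.$$

This $\theta$ is not discarded, and (S11) gives

$$R_\mu(S)\ge\frac{\sigma\theta}{12L}\ge\frac{\sigma\,\mathrm{OPT}}{144\sqrt{11\Gamma+s}}.$$

Finally, $s\ge(1+\delta)k$ implies $\Gamma\le s/\delta$ and $\sigma\ge\frac12\big(1-(1+\delta)^{-1/2}\big)^2$. For fixed $\delta$ the ratio is therefore $O(\sqrt s)$. ∎
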